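\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Wup}{W_{\mathrm{up}}}
\newcommand{\Wdn}{W_{\mathrm{down}}}
\newcommand{\Vup}{V_{\mathrm{up}}}
\newcommand{\Vdn}{V_{\mathrm{down}}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\R}{\mathbb{R}}

\title{Why Do ReLU and GELU Absorb the Same Skip Connections?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mijoski and Karbevski determined when a residual block $x\mapsto x+\MLP(x)$ equals a residual-free MLP of the same width. Their criterion is the same for ReLU and GELU, but they prove its necessity twice, and the GELU proof uses a uniqueness theorem for ridge functions, power series and generalized Vandermonde matrices. We give one elementary half-page proof for both. Rescaling the input turns a GELU identity into a ReLU identity with the same weights, and three evaluations of that identity per neuron match the two networks. The proof relies on no outside theorem. It also covers SiLU and softplus, biases, and absorption up to a sublinear error.
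\end{abstract}

\section{Introduction}

Residual networks \citep{he2016} and Transformers \citep{vaswani2017} add the input of each block to its output. \citet{mijoski2026} asked whether the weights of an MLP can take over this addition. Given $\MLP(x)=\Wdn\,\sigma(\Wup x)$, say that a network $(\Vup,\Vdn)$ of the same width \emph{absorbs} the skip if
\begin{equation}\label{eq:absorb}
x+\Wdn\,\sigma(\Wup x)=\Vdn\,\sigma(\Vup x)\qquad\forall\,x\in\R^d.
\end{equation}
Their main theorem gives a necessary and sufficient condition on non-degenerate weights $(\Wup,\Wdn)$ for such a network to exist, when $\sigma$ is ReLU or GELU. The condition makes no reference to $\sigma$.

We ask why, and the answer shortens the proof. Replace $x$ by $tx$ in \eqref{eq:absorb}, divide by $t$, and let $t\to\infty$. The skip and the weights stay as they are, while GELU becomes ReLU. Every necessary condition for ReLU is therefore necessary for GELU, and no analysis of the smooth activation is required.

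\paragraph{Relation to the original proof.}
\citet[Appendix~B]{mijoski2026} split \eqref{eq:absorb} into even and odd parts and then branch. For ReLU they prove an independence lemma for absolute values of linear forms and merge neurons by direction. For GELU they invoke the uniqueness theorem for sums of ridge functions \citep{buhmann1999,pinkus2015} to separate directions, and prove a second lemma, by power series and a generalized Vandermonde system, to separate scales within a direction. Each branch ends by counting neurons. We keep their sign-flip construction and their count. The limit above replaces the whole GELU branch, and one second difference replaces the parity split, the first lemma and the merging.

\paragraph{Relation to identifiability and approximation.}
The ingredients are known separately. Matching ReLU neurons by their kinks is standard \citep{petzka2020,dereich2022,grillo2026}. The closest statements are those of \citet[Lemma~3.1 and Theorem~3.2(i)]{dereich2022}, who obtain the analogues of our equation \eqref{eq:match} and of the sign-flip criterion for scalar-valued ReLU networks. Second differences across a kink are used for weight extraction by \citet{carlini2020}. \citet{martinelli2024} describe the linear term that a sign flip produces for GELU, SiLU and softplus. That GELU tends to ReLU under rescaling was noted by \citet{hendrycks2016}; \citet{zhang2024} use this to transfer approximation results, and \citet{ziomek2025} to study extrapolation. What we add is the observation that this limit retains everything needed for the exact absorption problem. We know of no earlier proof of the GELU case other than the original.

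\paragraph{Contributions.}
We prove the absorption theorem in full, by one argument valid for a class of activations containing ReLU and GELU (Theorem~\ref{thm:absorb}). Generic failure of absorption follows as before (Corollary~\ref{cor:generic}). The same argument handles biases, which \citet{mijoski2026} leave open, and sublinear errors (Proposition~\ref{prop:bias}). A few more lines recover their description of all absorbing GELU networks (Proposition~\ref{prop:rigid}). The complete proof of the theorem is in Appendices~\ref{app:suff} and~\ref{app:nec}.

\section{Setup}

Let $\Wup,\Vup\in\R^{N\times d}$ have rows $w_i^{\top}$ and $v_j^{\top}$, and let $\Wdn,\Vdn\in\R^{d\times N}$ have columns $a_i$ and $b_j$. Activations act coordinatewise, so $\MLP(x)=\sum_i a_i\,\sigma(w_i^{\top}x)$. For $S\subseteq\{1,\dots,N\}$, the product of the columns of $\Wdn$ and the rows of $\Wup$ indexed by $S$ is
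\[
\Wdn[:,S]\,\Wup[S,:]=\sum_{i\in S}a_iw_i^{\top}.
\]

\paragraph{Activations.}
Call $\sigma:\R\to\R$ \emph{ReLU-like} if, for every $z\in\R$,
\begin{equation}\label{eq:like}
\sigma(-z)=\sigma(z)-z
\qquad\text{and}\qquad
\lim_{t\to\infty}\frac{\sigma(tz)}{t}=\relu(z).
\end{equation}
Both properties are clear for $\relu(z)=\max(z,0)$. For $\gelu(z)=z\,\Phi(z)$, with $\Phi$ the standard normal distribution function, the first follows from $\Phi(-z)=1-\Phi(z)$ and the second from $\gelu(tz)/t=z\,\Phi(tz)$. The SiLU $z/(1+e^{-z})$ and the softplus $\log(1+e^z)$ are ReLU-like as well.

\paragraph{Sign flips.}
Let $\MLP_S$ be the network obtained from $\MLP$ by replacing $w_i$ with $-w_i$ for each $i\in S$. The first property in \eqref{eq:like} gives
\begin{equation}\label{eq:flip}
\MLP_S(x)=\MLP(x)-\sum_{i\in S}a_iw_i^{\top}x.
\end{equation}

\section{ReLU-like activations: one criterion, one proof}\label{sec:main}

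For $\sigma\in\{\relu,\gelu\}$ and $N\ge d\ge2$, the following is the theorem of \citet[Section~4]{mijoski2026}.

\begin{theorem}[Absorption criterion]\label{thm:absorb}
Let $\sigma$ be ReLU-like. Assume that the $w_i$ are non-zero and pairwise non-collinear, and that the $a_i$ are non-zero. Then some $\Vup\in\R^{N\times d}$ and $\Vdn\in\R^{d\times N}$ satisfy \eqref{eq:absorb} if and only if some $S\subseteq\{1,\dots,N\}$ with $|S|\ge d$ satisfies
\begin{equation}\label{eq:cond}
\Wdn[:,S]\,\Wup[S,:]=-I_d.
\end{equation}
\end{theorem}

\paragraph{Why the activation does not matter.}
Each property in \eqref{eq:like} serves one direction. The first says that a sign flip has the same effect for $\sigma$ as for ReLU, and \eqref{eq:cond} says that this effect is to add $x$. The second carries any absorbing network to an absorbing ReLU network. That network must reproduce $N$ distinct kinks with $N$ neurons, so it spends one neuron on each, and only the signs remain to be chosen.

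\begin{corollary}[Generic failure of absorption]\label{cor:generic}
Let $d\ge2$ and let $\sigma$ be ReLU-like. The weights $(\Wup,\Wdn)$ whose skip can be absorbed at the same width form a Lebesgue null set.
\end{corollary}

\section{Biases and scales: two by-products}\label{sec:more}

The limit erases biases and sublinear errors, so neither changes the criterion.

\begin{proposition}[Biases and sublinear errors]\label{prop:bias}
Under the hypotheses of Theorem~\ref{thm:absorb}, fix $\beta\in\R^N$ and $\gamma\in\R^d$ and let $f(x)=x+\Wdn\,\sigma(\Wup x+\beta)+\gamma$. Let $h$ range over the width-$N$ networks $h(x)=\Vdn\,\sigma(\Vup x+\beta')+\gamma'$. The following are equivalent:
(i)~$f=h$ for some $h$;
(ii)~$\|f(x)-h(x)\|=o(\|x\|)$ as $\|x\|\to\infty$ for some $h$;
(iii)~condition \eqref{eq:cond} holds for some $S$.
\end{proposition}

The limit also forgets the lengths of the rows, since a ReLU neuron can be rescaled. Theorem~\ref{thm:absorb} does not need them. The original GELU proof does determine them along the way, and we can recover them after the neurons have been matched.

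\begin{proposition}[Absorbing GELU networks]\label{prop:rigid}
Under the hypotheses of Theorem~\ref{thm:absorb} with $\sigma=\gelu$, every width-$N$ solution of \eqref{eq:absorb} has, up to the order of its neurons, the weights of $\MLP_S$ for some $S$ satisfying \eqref{eq:cond}.
\end{proposition}

\section{Discussion}

\paragraph{Unequal widths.}
The passage to ReLU does not use that the widths agree. Any lower bound on the width needed to absorb a skip for ReLU thus holds, at the same weights, for every ReLU-like activation. In particular, the generic lower bound $N+d$, which \citet{mijoski2026} prove for both activations following \citet{grillo2026}, needs a proof only for ReLU.

\paragraph{Homogeneous and gated activations.}
\citet[Section~3]{mijoski2026} also rule out absorption for two other families. Their proofs are already short, and they too can be read as rescalings. For positively homogeneous activations of degree $k>0$, $k\ne1$, one has $\|\MLP(y)\|\le C\|y\|^k$. For gated MLPs whose gate vanishes and is differentiable at $0$, this bound holds near the origin with $k=2$. Let $t\to0^+$ if $k>1$ and $t\to\infty$ if $k<1$, so that $y=O(t)$ implies $\MLP(y)=o(t)$. By induction over the blocks, a residual stack sends $tx$ to $tx+o(t)$, while a residual-free stack sends it to $o(t)$, so the two differ. In those families rescaling leaves only the skip, and in ours it leaves the skip and a ReLU network.

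\paragraph{Open problems.}
We do not settle absorption for deep ReLU or GELU stacks. However, $\gelu(tz)/t\to\relu(z)$ uniformly in $z$, so the limit passes through compositions. An identity between two bias-free GELU stacks therefore implies the ReLU identity with the same weights, and a proof that absorption generically fails for deep ReLU stacks would cover GELU too.

\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Sufficiency}\label{app:suff}

If $S$ satisfies \eqref{eq:cond}, then \eqref{eq:flip} reads $\MLP_S(x)=\MLP(x)+x$. \qed

\subsection{Necessity}\label{app:nec}

\emph{Rescale.} Replace $x$ by $tx$ in \eqref{eq:absorb}, divide by $t$ and let $t\to\infty$. By \eqref{eq:like},
\begin{equation}\label{eq:limit}
x+\sum_{i=1}^N a_i\,\relu(w_i^{\top}x)=\sum_{j=1}^N b_j\,\relu(v_j^{\top}x)\qquad\forall\,x\in\R^d.
\end{equation}
We may now assume that all rows $w_i$ and $v_j$ are unit vectors. Indeed, replacing $(a,w)$ by $(\|w\|a,\,w/\|w\|)$ changes neither $a\,\relu(w^{\top}x)$ nor $aw^{\top}$, and a term with $v_j=0$ can be rewritten with $b_j=0$ and any unit $v_j$.

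\medskip\noindent
\emph{Evaluate at three points.} Fix $i$. Choose $p\perp w_i$ with $|u^{\top}p|\ge1$ for every row $u\ne\pm w_i$ of either network. To do so, take a point of $w_i^{\perp}$ outside its finitely many proper subspaces $w_i^{\perp}\cap u^{\perp}$, and scale it up. Consider the second difference
\[
\Delta f:=f(p+w_i)-2f(p)+f(p-w_i).
\]
It is $0$ for linear $f$. It is also $0$ for $f(x)=\relu(u^{\top}x)$ when $u$ is a row other than $\pm w_i$: since $|u^{\top}w_i|\le1\le|u^{\top}p|$, the form $u^{\top}x$ does not change sign between the three points. When $u=\pm w_i$ it is $\relu(1)+\relu(-1)=1$. Applying $\Delta$ to \eqref{eq:limit} therefore gives
\begin{equation}\label{eq:match}
a_i=\sum_{j\in J_i}b_j,\qquad\text{where }J_i:=\{j:v_j=\pm w_i\}.
\end{equation}

\medskip\noindent
\emph{Count.} The $N$ sets $J_i\subseteq\{1,\dots,N\}$ are non-empty because $a_i\ne0$, and disjoint because the $w_i$ are pairwise non-collinear. Hence they are singletons, and after reordering $v_i=\pm w_i$ and $b_i=a_i$ for all $i$. The right side of \eqref{eq:limit} is thus the ReLU network $\MLP_S$ with $S=\{i:v_i=-w_i\}$. By \eqref{eq:flip} for ReLU, \eqref{eq:limit} becomes $x=-\sum_{i\in S}a_iw_i^{\top}x$, which is \eqref{eq:cond}. Finally $|S|\ge d$, because $-I_d$ is a sum of $|S|$ matrices of rank one. \qed

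\subsection{Proof of Corollary~\ref{cor:generic}}

We argue as \citet{mijoski2026} do. For $d\ge2$ the hypotheses of Theorem~\ref{thm:absorb} hold almost everywhere. For each of the finitely many $S$, the $(1,1)$ entry of $I_d+\sum_{i\in S}a_iw_i^{\top}$ is a polynomial in the weights with constant term $1$, so it vanishes only on a null set. \qed

\section{Proofs for Section~\ref{sec:more}}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Clearly (i) implies (ii). For any $c\in\R$ we have $\sigma(tz+c)/t\to\relu(z)$: this is trivial for $z=0$, and otherwise follows from \eqref{eq:like} on writing $tz+c=(t+c/z)z$. Given (ii), letting $t\to\infty$ in $(f(tx)-h(tx))/t$ therefore yields \eqref{eq:limit}, from which Appendix~\ref{app:nec} derives (iii). Given (iii), negate $(w_i,\beta_i)$ for $i\in S$. This adds
\[
-\sum_{i\in S}a_i(w_i^{\top}x+\beta_i)=x-\sum_{i\in S}\beta_ia_i
\]
to $\Wdn\,\sigma(\Wup x+\beta)$, so the output bias $\gamma'=\gamma+\sum_{i\in S}\beta_ia_i$ gives (i).
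\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Appendix~\ref{app:nec} ends with every $b_i\ne0$, so no row of $\Vup$ was zero. Undoing the normalization there gives $v_i=\pm c_iw_i$ and $b_i=a_i/c_i$ with $c_i>0$, the minus signs forming a set $S$ that satisfies \eqref{eq:cond}. It remains to show that $c_i=1$.

The function $r(z):=\relu(z)-\gelu(z)=|z|\,\Phi(-|z|)$ is even and tends to $0$ as $|z|\to\infty$. Subtracting \eqref{eq:absorb} from \eqref{eq:limit} gives
\[
\sum_{k=1}^N a_k\Bigl(r(w_k^{\top}x)-\frac{r(c_kw_k^{\top}x)}{c_k}\Bigr)=0.
\]
Fix $i$, take $p$ as in Appendix~\ref{app:nec}, and put $x=tp+w_i/\|w_i\|^2$, so that $w_i^{\top}x=1$. As $t\to\infty$ the terms with $k\ne i$ tend to $0$, leaving $a_i\bigl(\Phi(-1)-\Phi(-c_i)\bigr)=0$. Since $a_i\ne0$ and $\Phi$ is strictly increasing, $c_i=1$.
\end{proof}

\end{document}
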